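# When Consideration Depends on Every Price: Sharp Limits to Identification under Single Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barseghyan, Molinari and Thirkettle (2021) identify risk preferences under limited consideration by restricting which regressors affect consideration. I determine how far these restrictions can be relaxed, keeping their known single-crossing utility and exogenous alternative-specific regressors. Let consideration be continuous in preferences and continuously differentiable in all regressors. Let every consideration set contain at least $\kappa<D$ of the $D$ alternatives. The preference density is identified at an interior type if, at some interior regressor value, that type has at least $D-\kappa+3$ alternatives tied for first place. If no such tie occurs on the closed support, identification fails at every mechanism that gives all admissible sets positive probability. When alternatives are considered independently, a four-way tie for first place suffices and a three-way tie does not. For $\kappa=3$, $D\ge5$ and a $D$-way tie, differentiability cannot be weakened to Lipschitz continuity. In that case, with Hölder smoothness $s>1$ and a known regressor density bounded above and below, the pointwise minimax rate is $n^{-\theta}$, where $1/\theta=2+3/(s-1)+(D-2)/s$.

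## 1 Introduction

This paper asks what choices reveal about risk preferences when prices affect both how alternatives are valued and which ones are noticed. A decision maker (DM) may leave a contract after a price increase because she now prefers another one. She may also leave because the increase made her look at another one. The usual way to separate the two explanations is to exclude some regressors from consideration.

Barseghyan, Molinari and Thirkettle (2021, henceforth BMT) take this route in a model with single-crossing preferences. Their Theorem 4 lets consideration depend freely on preferences, but on no regressor. Their Corollary 1 admits the regressor of a default alternative. Their Theorem 7 assumes that alternatives are considered independently, and lets the consideration of each depend on its own regressor. All three results require a regressor value at which some type of DM is indifferent among all $D$ alternatives. BMT regard some reliance on exclusion restrictions as unavoidable.

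I let the probability of every consideration set depend on preferences and on all regressors. In place of exclusion, I assume that this probability is continuous, and continuously differentiable in the regressors. Choice probabilities have kinks where three alternatives tie, and a differentiable response of consideration cannot alter the size of a kink.

The first contribution is an order condition with a matching impossibility result. Suppose every DM considers at least $\kappa<D$ alternatives. The preference density is identified at types for which $D-\kappa+3$ alternatives tie for first place somewhere inside the support. If all ties are smaller, I construct an infinite-dimensional family of observationally equivalent densities. Hence the density in BMT's Theorem 4 remains identified without exclusion when the minimum set size is three. At their minimum size of two, it does not.

The second contribution concerns independent consideration. Here a four-way tie is enough, however large the choice set. An example shows that a three-way tie is not.

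The third contribution is the statistical cost of giving up exclusion. For $\kappa=3$ and $D\ge5$, I prove a minimax lower bound and construct an estimator that attains it. The rate deteriorates with the number of alternatives, whereas under exclusion a rate free of $D$ is attainable. If consideration is only Lipschitz in the regressors, identification fails.

Section 2 presents the model. Section 3 studies identification and Section 4 estimation. Section 5 relates the results to earlier work. Proofs are in the Appendix.

## 2 Preferences and Consideration

### 2.1 An Insurance Example

A loss occurs with known probability $\mu\in(0,1)$. Contract $j$ has deductible $d_j$ and premium $x_j$, with $d_1>\dots>d_D\ge0$. For a DM with constant absolute risk aversion $\nu$, its certainty equivalent is

$$
U_j(\nu,x_j)=-x_j-\int_0^{d_j}\frac{\mu e^{\nu z}}{1-\mu+\mu e^{\nu z}}\,dz .
$$

The integrand increases in $\nu$, so more risk averse DMs place a higher value on extra coverage. For each $\nu$ there is a line of premium vectors at which all contracts tie. I study the case in which premiums vary separately across contracts, as in BMT's Section 3.3. Their empirical application, with a single base price, does not have this variation.

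### 2.2 Single Crossing

The choice set is $\mathcal D=\{1,\dots,D\}$, with $D\ge3$. The researcher observes each DM's choice and regressors $x=(x_1,\dots,x_D)$, but not her type $\nu$.

**Assumption T.**

1. The regressors take values in a bounded, open, convex set $\mathcal S\subset\mathbb R^D$, on which they have a positive density. The closure of $\mathcal S$ is $\mathcal X$.
2. The type $\nu$ is independent of $x$. It has a continuous, strictly positive density $f$ on $V=[0,\bar\nu]$.
3. The utilities $U_j(\nu,x_j)$ are known and infinitely differentiable on an open box containing $V\times\mathcal X$, with $\partial U_j/\partial x_j<0$. For $j<k$, $\partial(U_k-U_j)/\partial\nu>0$ wherever $U_j=U_k$.

Part 3 is a smooth version of BMT's single crossing property with alternative-specific variation. The implicit function theorem gives the following.

**Fact 1 (Cutoffs).** *For $j<k$ there is a continuous function $c_{jk}=c_{kj}$ of $(x_j,x_k)$, with values in $V$, such that types below it prefer $j$ and types above it prefer $k$. Where $c_{jk}\in(0,\bar\nu)$, it is infinitely differentiable and both of its partial derivatives are nonzero.*

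Let $T(x,\nu)=\arg\max_{j\in\mathcal D}U_j(\nu,x_j)$ be the set of alternatives tied for first place.

### 2.3 Consideration

A DM draws a nonempty set $K\subseteq\mathcal D$ with probability $Q_K(x,\nu)$ and chooses its best element, $b(K,x,\nu)$. A *structure* is the array $q=(q_K)$, where $q_K=fQ_K$. The vector of choice probabilities is

$$
P(x)=(\mathsf Pq)(x)=\sum_K\int_V e_{b(K,x,\nu)}\,q_K(x,\nu)\,d\nu, \tag{1}
$$

where $e_j$ is the $j$th unit vector. A feature of $q$ is *identified* in a model if all structures in the model with the same $P$ agree on it.

**Assumption S (Smooth Consideration).** Each $Q_K$ and its gradient in $x$ are continuous on $\mathcal X\times V$.

Let $\mathcal M_\kappa$ be the model in which Assumption S holds and $Q_K=0$ whenever $|K|<\kappa$. A structure in $\mathcal M_\kappa$ is *interior* if $Q_K>0$ on $\mathcal X\times V$ for all $|K|\ge\kappa$.

## 3 Identification

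Table 1 compares the results with those of BMT. Throughout, $\nu^*\in(0,\bar\nu)$ is fixed and Assumption T is maintained.

**Table 1: Identification of $f(\nu^*)$**

| Result | Dependence of consideration on $x$ | Consideration sets | Size of tie | Identified |
|---|---|---|---|---|
| BMT Theorem 4 | None | Size $\ge2$ | $D$ | Yes |
| BMT Theorem 7 | Own regressor | Independent | $D$ | Yes |
| Theorem 2(i) | All regressors, $C^1$ | Size $\ge\kappa$ | At least $D-\kappa+3$ | Yes |
| Theorem 2(ii) | All regressors, $C^1$ | Size $\ge\kappa$, $\kappa<D$ | Always smaller | No |
| Proposition 1 | All regressors, Lipschitz | Size $\ge3$, $D\ge5$ | Any | No |
| Theorem 3(i) | All regressors, $C^1$ | Independent | At least $4$ | Yes |
| Theorem 3(ii) | All regressors, $C^1$ | Independent, $D=3$ | Any | No |

### 3.1 The Role of the Exclusion Restriction

With three alternatives,

$$
P_1(x)=\int_0^{\bar\nu}q_{1}\,d\nu+\int_0^{c_{12}}q_{12}\,d\nu+\int_0^{c_{13}}q_{13}\,d\nu+\int_0^{\min(c_{12},c_{13})}q_{123}\,d\nu .
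$$

Where the cutoffs are interior and distinct,

$$
\frac{\partial P_1}{\partial x_2}=\Big[q_{12}(x,c_{12})+q_{123}(x,c_{12})\,1\{c_{12}<c_{13}\}\Big]\frac{\partial c_{12}}{\partial x_2}+R(x).
$$

The first term counts the DMs who change their ranking. The remainder $R$ collects the integrals of $\partial q_K/\partial x_2$, and so reflects changes in consideration.

Exclusion sets $R=0$. The derivative on the two sides of the tie $c_{12}=c_{13}$ then reveals both $q_{12}$ and $q_{123}$, which is BMT's argument. Without exclusion, $q_{12}$ is confounded with $R$. But $R$ is continuous, so the jump in the derivative still reveals $q_{123}$. The same holds for all larger sets.

**Theorem 1.** *Suppose Assumption S holds. Let $x^*\in\mathcal S$ and $T=T(x^*,\nu^*)$. For every $A\subseteq T$ with $|A|\ge3$, the quantity*

$$
m(A)=\sum_{K:\,K\cap T=A}q_K(x^*,\nu^*)
$$

*is identified.*

Theorem 1 places no restriction on set sizes. Summing over $A$ gives a lower bound on $f$ whose total error is itself identified.

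**Corollary 1.** *Suppose Assumption S holds and there is a measurable map $\nu\mapsto x(\nu)\in\mathcal S$ with $T(x(\nu),\nu)=\mathcal D$ on $(0,\bar\nu)$. Then $M(\nu)=f(\nu)\Pr(|K|\ge3\mid x(\nu),\nu)$ is identified, $M\le f$, and $\int|f-M|=1-\int M$.*

### 3.2 A Sharp Order Condition

Theorem 1 recovers all of $f(\nu^*)$ when every consideration set must contain three of the tied alternatives. When this fails, one might hope that the levels of the choice probabilities, or their behavior elsewhere on the support, supply the missing information. They do not.

**Definition 1.** The density is *locally free at $\nu^*$* if there is an open interval $I\ni\nu^*$ with the following property. For every $g\in C_c^\infty(I)$ with $\int g=0$, and all sufficiently small $|\epsilon|$, some structure in the model has density $f+\epsilon g$ and the same choice probabilities on $\mathcal X$.

Local freedom rules out identification of both the density and the distribution function at $\nu^*$.

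**Theorem 2.** *Consider $\mathcal M_\kappa$ with $1\le\kappa\le D-1$.*

*(i) If $|T(x^*,\nu^*)|\ge D-\kappa+3$ for some $x^*\in\mathcal S$, then $f(\nu^*)$ is identified.*

*(ii) If $|T(x,\nu^*)|\le D-\kappa+2$ for all $x\in\mathcal X$, then the density is locally free at $\nu^*$ at every interior structure.*

The only case not covered is a large enough tie that occurs solely on the boundary of the support.

For $\kappa=2$, part (ii) always applies. The exclusion restriction in BMT's Theorem 4 therefore cannot be replaced by smoothness alone. This is so even if true consideration depends on neither $x$ nor $\nu$. Additional derivatives do not help, because the perturbations of $q$ in the proof are infinitely differentiable.

For $\kappa=3$, the condition in part (i) is BMT's $D$-way tie. At such a tie, Theorem 1 also identifies every $Q_K(x^*,\nu^*)$. Each further unit of $\kappa$ reduces the required tie by one alternative.

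Differentiability cannot be weakened to Lipschitz continuity.

**Proposition 1.** *Let $\kappa=3$ and $D\ge5$. Replace Assumption S by the requirement that each $Q_K$ be continuous, and Lipschitz in $x$ uniformly in $\nu$. Then, whatever ties occur, the density is locally free at $\nu^*$ at every interior structure.*

The condition $D\ge5$ is needed. If $D=4$ and $\kappa=3$, then at a four-way tie the types below $\nu^*$ choose from $\{1,2\}$ and the types above it from $\{3,4\}$. Hence $P_1+P_2=\Pr(\nu<\nu^*)$ there.

### 3.3 The ARC Model

In the alternative-specific random consideration (ARC) model of Manski (1977) and Manzini and Mariotti (2014), alternatives are considered independently. I let each consideration probability depend on all regressors.

**Assumption ARC.S.** $Q_K=\prod_{j\in K}\varphi_j\prod_{j\notin K}(1-\varphi_j)$. Each $\varphi_j(x,\nu)\in(0,1]$ and its gradient in $x$ are continuous on $\mathcal X\times V$, and $\varphi_j\equiv1$ for some $j$.

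Sets of size one and two now occur. Independence links their probabilities to those of larger sets.

**Theorem 3.** *Consider the model defined by Assumption ARC.S.*

*(i) Let $x^*\in\mathcal S$ and $T=T(x^*,\nu^*)$, with $|T|\ge4$. Then $\varphi_j(x^*,\nu^*)$, $j\in T$, and $f(\nu^*)$ are identified:*

$$
\varphi_j(x^*,\nu^*)=\frac{m(T)}{m(T)+m(T\setminus\{j\})},\qquad f(\nu^*)=\frac{m(T)}{\prod_{j\in T}\varphi_j(x^*,\nu^*)} .
$$

*(ii) Let $D=3$. Suppose the true structure has $\varphi_2\equiv1$ and constant $\varphi_1,\varphi_3\in(0,1)$. Then, whatever ties occur, the density is locally free at $\nu^*$.*

For $D\ge4$, part (i) removes the own-regressor restriction from BMT's Theorem 7. It also reduces the tie needed to learn $f(\nu^*)$ from $D$ alternatives to four. In exchange it asks for more regularity: BMT assume only continuity in $x_j$ and measurability in $\nu$.

## 4 The Cost in Sample Size

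For $s>1$, let $s_0$ be the largest integer strictly below $s$. Let $\|\cdot\|_s$ be the Hölder norm: the maximum of the sup norms of the derivatives of orders $0,\dots,s_0$ and the $(s-s_0)$-Hölder constants of the derivatives of order $s_0$. Let $\mathcal M_3(s,L)$ consist of the structures in $\mathcal M_3$ with $\|q_K\|_s\le L$ on $\mathcal X\times V$ for every $K$. The data are $n$ independent observations of the choice and the regressors.

**Theorem 4.** *Let $D\ge5$, $s>1$ and $L\ge1/\bar\nu$. Suppose $T(x^*,\nu^*)=\mathcal D$ for some $x^*\in\mathcal S$. Suppose the density of $x$ is known, bounded, and bounded away from zero on $\mathcal S$. Then there are constants $0<c<C$, not depending on $n$, such that for all large $n$*

$$
c\,n^{-\theta}\le\inf_{\hat f}\sup_{q\in\mathcal M_3(s,L)}E_q\big|\hat f-f(\nu^*)\big|\le C\,n^{-\theta},
\qquad \frac1\theta=2+\frac{3}{s-1}+\frac{D-2}{s}.
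$$

The term $3/(s-1)$ is the cost of measuring a jump in a derivative across a three-way tie. The term $(D-2)/s$ is the cost of following that jump to the points where all alternatives tie. As $s\downarrow1$ the exponent vanishes, in line with Proposition 1.

If consideration is known not to depend on $x$, the rate $n^{-s/(2s+3)}$ is attainable for every $D$ (Remark A.1). For $s=2$, exclusion thus delivers $n^{-2/7}$. Without it, the best possible rate is $n^{-2/13}$ with five alternatives and $n^{-1/14}$ with twenty.

## 5 Discussion

Earlier work falls into three groups, according to how it treats the effect of regressors on consideration.

The first group restricts that effect. Goeree (2008) uses variables that shift only consideration or only utility. Abaluck and Adams-Prassl (2021) exploit asymmetric demand responses when consideration is independent of preferences and depends on own or default characteristics. Barseghyan and Molinari (2023) and Allen (2024) keep consideration invariant to the identifying regressors. BMT is the closest paper. The idea of perturbing regressors around a tie and recovering set probabilities recursively comes from the proof of their Theorem 4. Theorem 1 adds that the unknown response of consideration enters all these equations through one common term, which cancels for sets of size three or more.

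The second group settles for bounds or uses more data. Barseghyan, Coughlin, Molinari and Teitelbaum (2021) impose only a minimum set size, an assumption I borrow. They allow arbitrary dependence on regressors and preferences, and characterize the identified set. Theorem 2 shows when adding differentiability yields point identification of the density under single crossing. Bhattacharya and Martin (2026) bound welfare effects when consideration sets shrink as prices rise. Aguiar and Kashaev (2019) use repeated choices from the same latent set.

The third group learns from singularities. That demand for vertically differentiated goods is only piecewise smooth is familiar from Gabszewicz and Thisse (1979). Smooth confounders cancel at a kink in the regression kink design (Card, Lee, Pei and Weber, 2015). Patel (2026) measures attention thresholds from jumps in demand. I am not aware of earlier work that uses kinks at utility ties to separate preferences from price-dependent consideration, or that gives the limits in Theorems 2–4.

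The positive results have two limitations. They rely on a known utility with one unobserved index, and an additive taste shock with a smooth density would remove the kinks. They also recover consideration only for tied types at the tying regressor values. Predicting demand at prices outside the support needs further assumptions.

## References

Abaluck, J., and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. *Quarterly Journal of Economics* 136(3).

Aguiar, V. H., and N. Kashaev (2019). Identification and estimation of discrete choice models with unobserved choice sets. arXiv:1907.04853.

Allen, R. (2024). Exogenous consideration and extended random utility. arXiv:2405.13945.

Barseghyan, L., M. Coughlin, F. Molinari, and J. C. Teitelbaum (2021). Heterogeneous choice sets and preferences. *Econometrica* 89(5).

Barseghyan, L., and F. Molinari (2023). Risk preference types, limited consideration, and welfare. arXiv:2307.09411.

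Barseghyan, L., F. Molinari, and M. Thirkettle (2021). Discrete choice under risk with limited consideration. *American Economic Review* 111(6). arXiv:1902.06629.

Bhattacharya, D., and R. J. Martin (2026). Unobserved consideration and consumer welfare. arXiv:2611.07774.

Card, D., D. S. Lee, Z. Pei, and A. Weber (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* 83(6).

Gabszewicz, J. J., and J.-F. Thisse (1979). Price competition, quality and income disparities. *Journal of Economic Theory* 20(3).

Goeree, M. S. (2008). Limited information and advertising in the U.S. personal computer industry. *Econometrica* 76(5).

Manski, C. F. (1977). The structure of random utility models. *Theory and Decision* 8(3).

Manzini, P., and M. Mariotti (2014). Stochastic choice and consideration sets. *Econometrica* 82(3).

Patel, K. (2026). Left-digit bias: Theory and empirical evidence from a tax salience experiment. arXiv:2611.05342.

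Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Proofs

Below, "smooth" means infinitely differentiable. A *bump* is a nonnegative function in $C_c^\infty(0,\bar\nu)$ with integral one.

### Proof of Theorem 1

Fix $j<k$ in $A$. Hold $x_j$ and all $x_i$, $i\notin T$, at their values in $x^*$. By Fact 1, the variables

$$
y_i=c_{ji}(x)-\nu^*,\qquad i\in T\setminus\{j\},
$$

are local coordinates for the remaining regressors. Write $x(y)$ for the inverse map, so that $x(0)=x^*$. For $K\ni j$, let $E_K(y)$ be the interval of types that choose $j$ from $K$.

Take a small $y$ with distinct coordinates. Type $\nu^*+y_k$ ranks $j$ strictly against every $i\notin\{j,k\}$, and prefers $j$ to every $i\notin T$. Let $B(y)\subseteq T\setminus\{j,k\}$ be the set of alternatives she strictly prefers to $j$.

A small change in $y_k$ affects no comparison involving $j$ except the one with $k$. It moves the upper endpoint of $E_K$ one for one if $k\in K$ and $K\cap B(y)=\emptyset$. Otherwise it leaves $E_K$ unchanged. By Leibniz's rule,

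$$
\frac{\partial P_j(x(y))}{\partial y_k}=\sum_{K\supseteq\{j,k\},\ K\cap B(y)=\emptyset}q_K(x(y),\nu^*+y_k)+R(y), \tag{A.1}
$$

where

$$
R(y)=\sum_{K\ni j}\int_{E_K(y)}\frac{\partial q_K(x(y),\nu)}{\partial y_k}\,d\nu .
$$

The function $R$ is continuous at $0$, by Assumption S and dominated convergence.

Given any $B\subseteq T\setminus\{j,k\}$, choose a direction $v$ with distinct coordinates and $v_k=0$. For the other $i>j$, take $v_i<0$ exactly when $i\in B$. For $i<j$, take $v_i>0$ exactly when $i\in B$. Then $B(tv)=B$ for small $t>0$. Letting $t\downarrow0$ in (A.1) identifies

$$
\Gamma(B)=R(0)+\sum_{\{j,k\}\subseteq A'\subseteq T\setminus B}m(A').
$$

Put $A^\circ=A\setminus\{j,k\}$. Inclusion–exclusion gives

$$
\sum_{C\subseteq A^\circ}(-1)^{|A^\circ\setminus C|}\,\Gamma\big(T\setminus(C\cup\{j,k\})\big)
=m(A)+R(0)\sum_{C\subseteq A^\circ}(-1)^{|A^\circ\setminus C|}.
$$

The last sum is zero because $A^\circ\ne\emptyset$. ∎

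### Proof of Corollary 1

At $(x(\nu),\nu)$, $M(\nu)=\sum_{|A|\ge3}m(A)$, which is identified. The rest follows from $0\le M\le f$ and $\int f=1$. ∎

### Two lemmas on perturbations

The operator $\mathsf P$ in (1) extends linearly to signed arrays. It commutes with multiplication by scalar functions of $x$.

Let $g\in C_c^\infty(0,\bar\nu)$ have integral zero, and let $G(\nu)=\int_0^\nu g$. By Fact 1, each $G(c_{jk}(x))$ is smooth in $x$. Write $g[K]$ for the array with $g$ in component $K$ and zero elsewhere. A *lift* of $g$ is a signed array $r=(r_K)_{|K|\ge\kappa}$ with $\sum_Kr_K(x,\nu)=g(\nu)$.

Lifts can be *patched*. Suppose finitely many open balls $N_i$ cover $\mathcal X$, and $r^i$ is a lift of $g$ on $N_i$. Take smooth $\zeta_i\ge0$, compactly supported in $N_i$, that sum to one on $\mathcal X$. Then

$$
r=\sum_i\zeta_ir^i\ \text{ is a lift of $g$ on }\mathcal X,\qquad \mathsf Pr=\sum_i\zeta_i\,\mathsf Pr^i. \tag{A.2}
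$$

The first lemma moves demand between two alternatives without changing the preference density.

**Lemma A.1.** *Suppose that at $x^0$ some type in $(0,\bar\nu)$ has a strict ranking with $a$ and $b$ among her best $D-\kappa+1$ alternatives. Then there is a smooth array $\tau^{ab}$, independent of $x$ and supported on sets of size $\kappa$, with $\sum_K\tau^{ab}_K=0$ and $\mathsf P\tau^{ab}=e_a-e_b$ near $x^0$.*

*Proof.* Her ranking is shared by an interval of types for all $x$ near $x^0$. Let $\beta$ be a bump supported in that interval, and let $W$ be the set of her worst $\kappa-1$ alternatives. Take $\tau^{ab}=\beta[W\cup\{a\}]-\beta[W\cup\{b\}]$. ∎

**Lemma A.2.** *Let $\kappa\le D-1$ and $|T(x^0,\nu^*)|\le D-\kappa+2$. There are a ball $N\ni x^0$ and an open interval $I\ni\nu^*$ such that every $g\in C_c^\infty(I)$ with $\int g=0$ has a lift with $\mathsf Pr=0$ on $N$. The lift has the form*

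$$
r=g[K^0]\qquad\text{or}\qquad r=g[K^0]-G(c_{jk}(x))\,\tau^{jk},
$$

*where $K^0$, $j$, $k$ and $\tau^{jk}$ do not depend on $g$.*

*Proof.* Let $T=T(x^0,\nu^*)$. Choose $N$ and $I$ so that every member of $T$ beats every nonmember on $N\times I$.

Suppose $|T|\le D-\kappa+1$. Let $K^0$ consist of one $j\in T$ and $\kappa-1$ nonmembers. Then $\mathsf P(g[K^0])=e_j\int g=0$.

Suppose $|T|=D-\kappa+2$. Let $j<k$ be the two smallest members of $T$, and let $K^0=\{j,k\}\cup(\mathcal D\setminus T)$. This set has size $\kappa$, and

$$
\mathsf P(g[K^0])=G(c_{jk}(x))(e_j-e_k).
$$

At $x^0$, types slightly below $\nu^*$ have a strict ranking with $j$ first and $k$ second. Since $D-\kappa+1\ge2$, Lemma A.1 supplies $\tau^{jk}$, after shrinking $N$. ∎

### Proof of Theorem 2

(i) Every admissible $K$ has $|K\cap T|\ge\kappa+|T|-D\ge3$. Hence $f(\nu^*)=\sum_{A\subseteq T,\,|A|\ge3}m(A)$, which is identified by Theorem 1.

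(ii) Cover the compact set $\mathcal X$ by finitely many balls from Lemma A.2. Let $I$ be the intersection of the corresponding intervals. For $g\in C_c^\infty(I)$ with $\int g=0$, (A.2) gives a smooth lift $r$ with $\mathsf Pr=0$ on $\mathcal X$.

At an interior structure, each admissible $q_K$ is bounded away from zero. So for small $|\epsilon|$, the array $q+\epsilon r$ is a structure in $\mathcal M_\kappa$. Its density is $f+\epsilon g$ and its choice probabilities equal $\mathsf Pq$. ∎

### Proof of Proposition 1

Lemma A.2 applies at every $x^0\in\mathcal X$ with $T(x^0,\nu^*)\ne\mathcal D$. Suppose instead that $T(x^0,\nu^*)=\mathcal D$. Types below $\nu^*$ then rank the alternatives $1,2,\dots,D$, and types above it rank them in reverse. Their best $D-2$ alternatives are $\{1,\dots,D-2\}$ and $\{3,\dots,D\}$.

As $D\ge5$, these two sets cover $\mathcal D$ and both contain $3$. Lemma A.1 therefore supplies $\tau^{a3}$ for every $a$. For a vector function $p(x)$ whose coordinates sum to zero, put $\Theta p=\sum_ap_a(x)\tau^{a3}$. Near $x^0$,

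$$
\sum_K(\Theta p)_K=0,\qquad \mathsf P\Theta p=p. \tag{A.3}
$$

From $\{1,2,3\}$, a DM chooses $1$ if $\nu<\min(c_{12},c_{13})$ and $3$ if $\nu>\max(c_{13},c_{23})$. Since $\int g=0$,

$$
\mathsf P(g[\{1,2,3\}])=G\big(\min(c_{12},c_{13})\big)(e_1-e_2)+G\big(\max(c_{13},c_{23})\big)(e_2-e_3). \tag{A.4}
$$

Call this function $p$. It is Lipschitz near $x^0$. Hence $r=g[\{1,2,3\}]-\Theta p$ is a Lipschitz lift with $\mathsf Pr=0$ near $x^0$. Patch and conclude as in Theorem 2(ii). ∎

### Proof of Theorem 3

(i) At $(x^*,\nu^*)$, independence gives $m(T)=f\prod_{i\in T}\varphi_i>0$ and $m(T\setminus\{j\})=m(T)(1-\varphi_j)/\varphi_j$. Both are identified by Theorem 1, because $|T|-1\ge3$. The formulas follow.

(ii) For any structure in the model with $\varphi_2\equiv1$,

$$
\begin{aligned}
P_1&=\int_0^{c_{12}}f\varphi_1\,d\nu-\int_V1\{U_3>U_1>U_2\}\,f\varphi_1\varphi_3\,d\nu,\\
P_3&=\int_{c_{23}}^{\bar\nu}f\varphi_3\,d\nu-\int_V1\{U_1>U_3>U_2\}\,f\varphi_1\varphi_3\,d\nu .
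\end{aligned}
$$

Take $g\in C_c^\infty(0,\bar\nu)$ with $\int g=0$. For a positive function $\omega(x,\nu)$, set

$$
\tilde f=f+\epsilon g,\qquad \tilde\varphi_1=\varphi_1f\omega/\tilde f,\qquad\tilde\varphi_3=\varphi_3/\omega .
$$

This leaves $f\varphi_1\varphi_3$ unchanged. Since $\varphi_1$ and $\varphi_3$ are constant, the choice probabilities are unchanged if

$$
\int_0^{c_{12}}f(\omega-1)\,d\nu=0\qquad\text{and}\qquad\int_{c_{23}}^{\bar\nu}\big(\tilde f/\omega-f\big)\,d\nu=0. \tag{A.5}
$$

Let $\beta_-$ and $\beta_+$ be bumps supported strictly to the left and strictly to the right of the support of $g$. Let $H_\pm(\nu)=\int_0^\nu\beta_\pm$. The function

$$
\Lambda(\alpha)=\int_V\frac{\alpha\beta_+f}{f+\alpha\beta_+}\,d\nu
$$

is smooth near zero, with $\Lambda(0)=0$ and $\Lambda'(0)=1$. For small $|\epsilon|$, define

$$
\alpha(x)=\Lambda^{-1}\big(-\epsilon G(c_{23}(x))\big),\qquad
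\omega=1+\alpha(x)\,\frac{\beta_+(\nu)-H_+(c_{12}(x))\,\beta_-(\nu)}{f(\nu)} .
$$

The first integral in (A.5) equals $\alpha H_+(c_{12})[1-H_-(c_{12})]$. It vanishes because $H_+>0$ implies $H_-=1$.

For the second integral there are two cases. If $G(c_{23})=0$, then $\omega=1$ and the integral is $-\epsilon G(c_{23})=0$. Otherwise $c_{23}$ lies between the two bumps, and the integral is $-\epsilon G(c_{23})-\Lambda(\alpha)=0$.

The function $\omega$ is smooth in $x$ and tends to one uniformly as $\epsilon\to0$. So for small $|\epsilon|$, $\tilde\varphi_1$ and $\tilde\varphi_3$ lie in $(0,1)$ and satisfy Assumption ARC.S. ∎

### Proof of Theorem 4

Set $\epsilon=n^{-\theta}$, $h=\epsilon^{1/s}$ and $\rho=\epsilon^{1/(s-1)}$. Then $\rho\le h\le1$ and

$$
h^s=\rho^{s-1}=\epsilon,\qquad n\,\epsilon^2\rho^3h^{D-2}=1. \tag{A.6}
$$

Constants in $O(\cdot)$ depend neither on $n$ nor on the structure in $\mathcal M_3(s,L)$.

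#### Lower bound

Call a smooth function on a ball, or on a ball times $V$, *regular at scale $\eta\le1$* if it is $O(1)$ and its derivatives of order $i$ are $O(\eta^{s-i})$ for $1\le i\le s_0+1$. Such a function has Hölder norm $O(1)$. Indeed, over a distance $t$, a derivative of order $s_0$ changes by at most a constant times

$$
\min(\eta^{s-s_0},\ \eta^{s-s_0-1}t)\le t^{s-s_0}.
$$

Fix $\psi\in C_c^\infty(-\tfrac12,\tfrac12)$ with $\psi'(0)=1$. Put

$$
G(\nu)=\epsilon h\,\psi\big((\nu-\nu^*)/h\big),\qquad g=G'.
$$

Then $g(\nu^*)=\epsilon$, $\int g=0$ and $G^{(i)}=O(\epsilon h^{1-i})$. Around each $x^0\in\mathcal X$, I construct a ball $N$ that does not depend on $n$ and, for large $n$, a lift $r$ of $g$ on $N$ with

$$
\|r_K\|_s=O(1),\qquad\int_N|\mathsf Pr|^2\,dx=O(\epsilon^2\rho^3h^{D-2}). \tag{A.7}
$$

If $T(x^0,\nu^*)\ne\mathcal D$, the lift in Lemma A.2 is regular at scale $h$ and has $\mathsf Pr=0$. So suppose $T(x^0,\nu^*)=\mathcal D$. Choose $N$ so that (A.3) holds on it and all cutoffs are interior on its closure.

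*Step 1: Assign the perturbation to triples.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $k\ge2$, let $y_k=c_{1k}(x)-\nu^*$ and $\chi_k=\chi(y_k/h)$. Define

$$
\lambda_1=\prod_{i=2}^D\chi_i,\qquad\lambda_k=(1-\chi_k)\prod_{2\le i<k}\chi_i\quad(2\le k\le D).
$$

These functions sum to one, and their derivatives of order $i$ are $O(h^{-i})$. Let $K_1=\{1,2,3\}$. For $k\ge2$, let $K_k$ be any triple containing $1$ and $k$. Then $r^0=\sum_k\lambda_k\,g[K_k]$ is a lift of $g$, regular at scale $h$. Write $p^k=\lambda_k\,\mathsf P(g[K_k])$.

*Step 2: The terms with $k\ge2$ have no kinks.* The support of $\lambda_k$ lies in $\{|y_k|\ge h\}$. On each of the open sets $\{y_k>h/2\}$ and $\{y_k<-h/2\}$, all types in the support of $g$ rank $1$ and $k$ in the same way. There $K_k$ acts as a fixed pair $a<b$, and $\mathsf P(g[K_k])=G(c_{ab})(e_a-e_b)$. Hence $p^k$ is smooth and regular at scale $h$.

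*Step 3: Round off the remaining kinks.* The function $p^1$ is $\lambda_1$ times (A.4). Fix a smooth $\sigma$ with $\sigma(t)=|t|$ for $|t|\ge1$. Define $\tilde p^1$ by replacing $\min(u,v)$ and $\max(u,v)$ in $p^1$ with

$$
\tfrac12\big[u+v-\rho\,\sigma((u-v)/\rho)\big]\qquad\text{and}\qquad\tfrac12\big[u+v+\rho\,\sigma((u-v)/\rho)\big].
$$

The replacements differ from the originals by $O(\rho)$, and only where $|u-v|<\rho$. Composed with the cutoffs, they have derivatives of order $i\ge1$ that are $O(\rho^{1-i})$.

By the chain rule, a derivative of order $i\ge1$ of $G$ composed with either replacement is a sum of terms of size $O(\epsilon h^{1-l}\rho^{l-i})$, with $1\le l\le i$. Each is $O(\epsilon\rho^{1-i})$, because $\rho\le h$. Multiplication by $\lambda_1$ preserves this bound, since the term with all derivatives on $\lambda_1$ is $O(\epsilon h^{1-i})$. As $\epsilon\rho^{1-i}=\rho^{s-i}$, the function $\tilde p^1$ is regular at scale $\rho$.

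*Step 4: Offset the smooth part.* Put

$$
r=r^0-\Theta\Big(\tilde p^1+\sum_{k\ge2}p^k\Big).
$$

By (A.3) and Steps 1–3, $r$ is a lift of $g$ with Hölder norm $O(1)$, and $\mathsf Pr=p^1-\tilde p^1=O(\epsilon\rho)$.

This residual vanishes unless $|y_k|\le2h$ for all $k$, and either $|c_{12}-c_{13}|<\rho$ or $|c_{23}-c_{13}|<\rho$. Given $x_1$, the first condition confines each of $x_3,\dots,x_D$ to an interval of length $O(h)$, by Fact 1. Given those coordinates, the second confines $x_2$ to two intervals of length $O(\rho)$. The residual is thus supported on a set of volume $O(h^{D-2}\rho)$. This proves (A.7).

*Step 5: Compare two structures.* Take a finite subcover of $\mathcal X$ and patch by (A.2), with weights that do not depend on $n$. This gives a lift $r$ that satisfies (A.7) on $\mathcal X$.

Let $q^0$ have uniform $f$ and give equal probability to all sets of size at least three. Its components are positive constants smaller than $L$. So for a small fixed $\delta>0$, $q^1=q^0+\delta r$ belongs to $\mathcal M_3(s,L)$. The two densities differ by $\delta\epsilon$ at $\nu^*$.

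The choice probabilities differ only on the balls centered at $D$-way ties. On these balls every coordinate of $\mathsf Pq^0$ is bounded away from zero. This is because the construction of $\tau^{a3}$ exhibits, for each $a$, a triple and an interval of types who choose $a$ from it. By (A.7) and (A.6), the chi-squared divergence for one observation is $O(1/n)$. The Kullback–Leibler divergence between the two samples is therefore at most a constant $C_0$.

Under this bound, every test between the two structures has maximal error probability at least $e^{-C_0}/4$ (Tsybakov, 2009, Theorem 2.2). Every estimator thus has risk at least $\delta\epsilon\,e^{-C_0}/8$ at one of them.

#### Upper bound

*Step 1: Decompose the target.* For $u$ near the common utility level at $(x^*,\nu^*)$, define $\xi(u)\in\mathcal S$ by $U_i(\nu^*,\xi_i(u))=u$ for all $i$. Fix a short interval $\mathcal U$ of such levels. For $j<k<l$, let $a_{jkl}$ be the sum of $q_K$ over the sets whose three smallest elements are $j,k,l$. Then

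$$
f(\nu^*)=\sum_{j<k<l}\frac1{|\mathcal U|}\int_{\mathcal U}a_{jkl}(\xi(u),\nu^*)\,du .
$$

It suffices to estimate each summand with mean absolute error $O(\epsilon)$.

*Step 2: Isolate one kink.* Fix $j<k<l$ and let $y_i=c_{ji}(x)-\nu^*$ for $i\neq j$. By Fact 1,

$$
u=U_j(\nu^*,x_j),\qquad z=(y_i)_{i\ne j,l},\qquad w=y_l-y_k
$$

are smooth coordinates near $x^*$, with $x(u,0,0)=\xi(u)$. Choose a cube $Z\subset\mathbb R^{D-2}$ on which

$$
z_i\le z_k-2\quad(j<i<l,\ i\ne k),\qquad z_i\ge z_k+2\quad(i<j\text{ or }i>l).
$$

Fix $u\in\mathcal U$ and $z\in hZ$. Put $\nu_0=\nu^*+z_k$, and let $w$ range over $[-\rho,\rho]$, which moves only $x_l$. Types within $\rho$ of $\nu_0$ prefer to $j$ every $i<l$ other than $j$ and $k$. They prefer $j$ to every $i>l$.

The interval of types choosing $j$ from $K\ni j$ therefore depends on $w$ only if $l\in K$ and $K$ has no element below $l$ other than $j$ and possibly $k$. In that case the interval is $(0,\nu_0+w)$ if $k\notin K$, and $(0,\nu_0+\min(w,0))$ if $k\in K$.

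Hence $p(w)=P_j(x(u,z,w))$ has Hölder norm $O(1)$ on each of $[-\rho,0]$ and $[0,\rho]$, and

$$
p'(0-)-p'(0+)=a_{jkl}\big(x(u,z,0),\nu^*+z_k\big). \tag{A.8}
$$

The right side has Hölder norm $O(1)$ as a function of $z$ near zero. At $z=0$ it equals $a_{jkl}(\xi(u),\nu^*)$.

*Step 3: Estimate the kink.* Choose a bounded kernel $\phi_1$, supported on $[-1,1]$, with

$$
\int_{-1}^0v^i\phi_1(v)\,dv=1\{i=1\},\qquad\int_0^1v^i\phi_1(v)\,dv=-1\{i=1\}\qquad(0\le i\le s_0).
$$

Choose a bounded kernel $\phi_2$, supported on $Z$, whose integral against any polynomial of degree at most $s_0$ is the value of that polynomial at zero. Both exist, by Riesz representation on finite-dimensional spaces of polynomials.

Let $\pi$ be the known density of the regressors in the coordinates $(u,z,w)$. Estimate the summand by the sample mean of

$$
1\{\text{choice}=j\}\;\frac{1\{u\in\mathcal U\}\,\phi_2(z/h)\,\phi_1(w/\rho)}{|\mathcal U|\,h^{D-2}\rho^2\,\pi(u,z,w)},
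$$

taken to be zero outside the coordinate neighborhood.

Taylor expansion on each side of $w=0$ shows that $\rho^{-2}\int\phi_1(w/\rho)\,p(w)\,dw$ equals (A.8) up to $O(\rho^{s-1})$. Integration against $h^{-(D-2)}\phi_2(z/h)$ returns the value at $z=0$ up to $O(h^s)$. The bias is thus $O(\epsilon)$. The variance is $O\big(1/(n\rho^3h^{D-2})\big)$, which is $O(\epsilon^2)$ by (A.6). ∎

**Remark A.1 (The rate under exclusion).** Suppose also that $q$ does not depend on $x$, so that $R=0$ in (A.1). For $j<k$, fix a small box of values of $u$ and $(y_i)_{i\ne j,k}$ on which $B(y)=\{i<k:i\ne j\}$ for all $y_k$ near zero. On this box, $\partial P_j/\partial y_k$ is the sum of $q_K(\nu^*+y_k)$ over the sets whose two smallest elements are $j$ and $k$. At $y_k=0$ these sums add up to $f(\nu^*)$. A derivative kernel in $y_k$ with bandwidth $\eta$, averaged over the fixed box, has bias $O(\eta^s)$ and variance $O(1/(n\eta^3))$. Taking $\eta=n^{-1/(2s+3)}$ gives the rate $n^{-s/(2s+3)}$.
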